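\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fastCover}{\texttt{fast-cover}}
\newcommand{\fastLP}{\texttt{fast-covLP}}
\newcommand{\mul}{\mathtt{mul}}
\DeclareMathOperator{\covLP}{covLP}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sgn}{sgn}

\title{Approximating Covering Linear Programs with Few Oracle Calls\\
in Quadratic Time, with an Application to Bin-Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

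\begin{abstract}
Consider a covering LP with $m$ rows whose columns are found by a
$(1/\alpha)$-approximate pricing oracle. To obtain an $\alpha(1+\eps)$-approximate
solution, Lagrangian methods use $\Ot(m/\eps^2)$ oracle calls and $\Ot(m^2/\eps^2)$
other operations, while cutting-plane methods use $\Ot(m)$ calls and $\Ot(m^3)$
operations. We give a Las Vegas algorithm that uses $O(m\log(2/\eps))$ calls and
$\Ot(m^2\min\{\eps^{-2},m\})$ operations. When $\eps\ge m^{-1/70}$, it uses only
$O(m^2\log(2/\eps))$ operations. This is $O(m)$ per call, the cost of writing down
a query. The bounds do not depend on $\alpha$ or on the width of the LP.
As an application, we obtain a faster reduction from the configuration LP of
bin-packing problems to the corresponding knapsack problems.
\end{abstract}

\section{Introduction}

Many approximation algorithms begin by solving a linear program with few
constraints and exponentially many variables. A standard example is the
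configuration LP of bin-packing \cite{KK,BCS}, which belongs to the following class.

\begin{definition}
Let $A\in\R_{\ge0}^{m\times N}$ have no zero row, and let $b\in\R^m_{>0}$ and
$c\in\R^N_{>0}$. The covering LP $\covLP(A,b,c)$ is
$\min\{c^\top x: Ax\ge b,\ x\ge0\}$. We write $\opt$ for its value.
\end{definition}

When $N$ is huge, columns are generated by an oracle that receives prices for the
rows and looks for a column of high value per unit cost. Often the oracle can only
guarantee an $\eta$ fraction of the best value. Sharma \cite{Sharma} showed how to
get a $(1+\eps+\eps^2)/\eta$-approximation from $\Ot(m\rho/(\eta\eps^3))$ calls to
such an oracle, where $\rho$ is a width parameter, spending $O(m)$ time per call.

The best known width-independent methods offer a choice. Lagrangian methods keep
the time per call nearly linear, but make $\Ot(m/\eps^2)$ calls \cite{Jansen}.
Cutting-plane methods make $\Ot(m)$ calls, but spend order $m^2$ time on each
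\cite{JLSW}. We show that, up to logarithmic factors, the smaller number of calls
and the smaller running time can always be had together. Moreover, if $\eps$ is at
least a fixed inverse power of $m$, the factor $\eps^{-2}$ in the running time can
be replaced by $\log(2/\eps)$.

\subsection{Formal Statement of Our Results}

\paragraph{Preliminaries.}
We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, $\one$ for the
all-ones vector, and $\norm{\cdot}$ for the Euclidean or spectral norm. In our
bounds, $\Ot$ hides powers of $\log(2m/\eps)$. As in \cite{Sharma}, operations on
real numbers have unit cost; we use arithmetic, comparisons, square roots and
uniform random numbers. Oracles may choose among their valid answers adaptively.

\begin{definition}[Oracles \cite{Sharma}]
Given $\ell\in[N]$, the \emph{column oracle} returns $Ae_\ell$ and the
\emph{cost oracle} returns $c_\ell$. Given $q\in\R^m_{\ge0}$, an
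\emph{$\eta$-weak index-finding oracle} returns an $\ell$ for which
$q^\top Ae_\ell/c_\ell$ is at least $\eta$ times its maximum over $[N]$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\eps,\eta\in(0,1]$. Given $b$, $\eps$ and the three oracles, the randomized
algorithm \fastLP{} returns a feasible solution of $\covLP(A,b,c)$ that always has
cost at most $(1+\eps)\opt/\eta$ and support size $O(m\log(2/\eps))$.
In expectation:
\begin{enumerate}[label=(\roman*),noitemsep]
\item it makes $O(m\log(2/\eps))$ calls to each oracle;
\item its non-oracle time is $\Ot(m^2\min\{\eps^{-2},m\})$;
\item if $\eps\ge m^{-1/70}$, its non-oracle time is $O(m^2\log(2/\eps))$.
\end{enumerate}
\end{theorem}

The algorithm does not need $\eta$, a bound on the width, or a bound on $\opt$.
For fixed $\eps$ it makes $O(m)$ calls and takes $O(m^2)$ time. Both bounds are
optimal among algorithms that discover columns through the index-finding oracle and
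read each column they use in full: if $A$ is a permutation matrix, every feasible
solution uses $m$ columns.

\subsection{The Fractional Covering Problem}

We derive Theorem~\ref{thm:main} from a result on the optimization version of
fractional covering \cite{PST}.

\begin{definition}
Let $P\subseteq\R^N$ be a polytope on which $Ax\ge0$. Put
$\lambda(x)=\min_j (Ax)_j/b_j$ and $\lambda^*=\max_{x\in P}\lambda(x)$.
Given $q\in\R^m_{\ge0}$, an \emph{$\eta$-weak point-finding oracle} returns
$x\in P$, together with $Ax$, such that
$q^\top Ax\ge\eta\max_{x'\in P}q^\top Ax'$.
\end{definition}

\begin{theorem}\label{thm:fcov}
Given an $\eta$-weak point-finding oracle, \fastCover{} returns the coefficients of
a convex combination $\widehat x$ of $O(m\log(2/\eps))$ oracle answers with
$\lambda(\widehat x)\ge\eta\lambda^*/(1+\eps)$. It satisfies bounds (i)--(iii) of
Theorem~\ref{thm:main}.
\end{theorem}

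In particular, either $A\widehat x\ge\eta b/(1+\eps)$, or no $x\in P$ satisfies
$Ax\ge b$.

\subsection{Organization of This Paper}

Section~\ref{sec:bp} gives the application to bin-packing, and
Section~\ref{sec:prior} discusses earlier algorithms and the ideas we borrow.
Theorem~\ref{thm:fcov} is proved in Section~\ref{sec:fcov}, and
Theorem~\ref{thm:main} in Section~\ref{sec:lp}. Section~\ref{sec:future} lists open
questions.

\section{The Bin-Packing Problem}\label{sec:bp}

A bin-packing instance $I$ has $m$ item types and $b_j$ items of type $j$. A
\emph{configuration} is a collection of items that fits in one bin. Different
meanings of ``fits'' give classical, geometric and vector bin-packing. Let $A[j,C]$
be the number of items of type $j$ in configuration $C$. The \emph{configuration LP}
is $\covLP(A,b,\one)$. The associated knapsack problem asks for a most profitable
configuration, given a profit for each type.

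\begin{theorem}
Suppose the knapsack problem has an $\eta$-approximation algorithm running in time
$T_{\rm KS}\ge m$. Then the configuration LP can be $(1+\eps)/\eta$-approximated in
expected time $O(m\log(2/\eps)\,T_{\rm KS})+\Ot(m^2/\eps^2)$. If
$\eps\ge m^{-1/70}$, the second term can be omitted.
\end{theorem}
\begin{proof}
Name each column by its vector of item counts. The knapsack algorithm is then an
$\eta$-weak index-finding oracle, and the other two oracles take $O(m)$ time.
Apply Theorem~\ref{thm:main}.
\end{proof}

The corresponding bound in \cite{Sharma} is $\Ot(m|I|\,T_{\rm KS}/(\eta\eps^3))$,
where $|I|=\sum_j b_j\ge m$.

\section{Comparison with Prior Work}\label{sec:prior}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Method & Oracle calls & Non-oracle time\\\hline
Sharma \cite{Sharma} & $\Ot(m\rho/(\eta\eps^3))$ & $\Ot(m^2\rho/(\eta\eps^3))$\\
Jansen \cite{Jansen} & $O(m(\log m+\eps^{-2}\log(2/\eps)))$ & $\Ot(m^2/\eps^2)$\\
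Cutting planes \cite{JLSW,DVZ} & $\Ot(m)$ & $\Ot(m^3)$\\
This paper, every $\eps$ & $O(m\log(2/\eps))$ & $\Ot(m^2\min\{\eps^{-2},m\})$\\
This paper, $\eps\ge m^{-1/70}$ & $O(m\log(2/\eps))$ & $O(m^2\log(2/\eps))$
\end{tabular}
\end{center}

\subsection{Cutting-Plane Algorithms}

The ellipsoid method has long been used with approximate separation
\cite{KK,CV}. Vaidya's method \cite{Vaidya} needs only $\Ot(m)$ calls, and Jiang,
Lee, Song and Wong \cite{JLSW} implement it in $O(m^2)$ time per call. Dadush,
V\'egh and Zambelli \cite{DVZ} explain how to extract multipliers for the generated
constraints. The recent preprint \cite{Recent} gives a deterministic method with
optimal oracle complexity and quadratic work per iteration.

Thus a nearly linear number of calls is not new in itself. Our contribution is to
attain it with far less than $m^2$ time per call. For $\eps\le m^{-1/2}$ we claim no
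gain in running time over these methods, which also solve more general problems.

\subsection{Lagrangian Algorithms}

The algorithm of \cite{Sharma} modifies that of Plotkin, Shmoys and Tardos
\cite{PST}; see \cite{Kolmogorov} for recent width-dependent results. Grigoriadis
et al.\ \cite{GKPV} obtained the width-independent bound of
$O(m(\log m+\eps^{-2}))$ calls for nearly exact oracles, and Jansen \cite{Jansen}
obtained the bound in the table for every $\eta$. These algorithms are
deterministic, whereas ours is not. The $\Omega(\rho\eps^{-2}\log m)$ lower bound of
Klein and Young \cite{KleinYoung} concerns a range in which this quantity is smaller
than $m$, so it does not conflict with our result.

Fast solvers for explicit LPs, such as \cite{KY}, and results in the matrix-vector
model \cite{DK}, work with vectors indexed by all $N$ columns. They do not apply to
our setting.

\subsection{Techniques}

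Our algorithm moves its prices along the current deficit, as in Blackwell's
approachability \cite{Blackwell}. Its metric and the determinant argument in
Lemma~\ref{lem:weight} come from the second-order perceptron \cite{CCG}. Scaling a
new constraint to have small constant leverage follows \cite{Vaidya}. We duplicate
troublesome rows as in Clarkson's reweighting \cite{Clarkson}, drop covered rows as
in \cite{Young}, and freeze coefficients as in partial colouring \cite{LM}.

The randomized subroutines adapt known tools: entrywise sparsification \cite{AHK},
$\ell_2$ sampling \cite{CHW}, coordinate variance reduction \cite{CJST}, and
heavy-hitter sketches \cite{CCF,CM,Pagh}, which were used inside an LP solver in
\cite{BLSS}. Part (iii) rests on one further step. Since a few prices may be set to
zero at little cost, we can force consecutive oracle answers to be almost
non-interacting, and then process many of them with one linear-system solve.

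\section{The Fractional Covering Problem}\label{sec:fcov}

By scaling the rows, assume $b=\one$. If the oracle answers some $q\ne0$ with
$q^\top Ax=0$, then $\lambda^*=0$ and we may return $x$. Assume this never happens.

The algorithm keeps a weighted sum of oracle answers that covers the rows almost
evenly. When it adds an answer, it adjusts the earlier weights to cancel most of the
resulting imbalance. An answer whose imbalance cancels well can be given weight of
order $1/\eps$. We will show that this happens for a quarter of all answers, so the
total weight is much larger than the final imbalance.

\subsection{Parameters, Tokens and Calls}

Let $c_0,c_1,m_0$ be sufficiently large absolute constants, chosen in this order.
The algorithm works in rounds of $k$ oracle calls, in one of three modes:
\begin{itemize}[noitemsep]
\item \emph{exact}, with $k=1$, if $m<m_0$ or $\eps<m^{-1/2}$;
\item \emph{sampled}, with $k=1$, if $m\ge m_0$ and $m^{-1/2}\le\eps<m^{-1/70}$;
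\item \emph{batched}, with $k=\lceil m^{1/34}\rceil$, otherwise.
\end{itemize}
The number of calls, $T$, is the least multiple of $k$ that is at least
$c_0m\ln(2/\eps)$. Put
\begin{gather*}
\kappa=T/m,\qquad n=3m,\qquad H=1+\lceil\log_2 n\rceil,\qquad
\mu=10^{-4},\qquad \omega=64/\eps,\\
D=5\omega\kappa H^3,\qquad \nu=\frac{\mu}{20\omega H^3},\qquad
\Lambda=\frac{\kappa H^3}{\nu}.
\end{gather*}
Then $n\le T$ and $\omega\le D\le\Lambda$, and $\Lambda$ and $1/\nu$ are
$\Ot(1/\eps)$.

Rows are represented by \emph{tokens}, numbered in $[n]$. Token $i$ belongs to a row
and has a \emph{level} $h_i\in[H]$. It is \emph{live} from its birth until it is
retired or split. Initially each row has one token, of level 1.

Call $t\in[T]$ has a fixed \emph{weight} $w_t\in(0,\omega]$ and a changing
\emph{multiplier} $r_t$. It gives a \emph{credit} $\alpha_t[i]\ge0$ to each live
token. A newborn token inherits all its parent's credits. Where the credit is
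defined, put
\[ v_t[i]=h_i^3\bigl(\alpha_t[i]-1/m\bigr),\qquad u_t[i]=w_tv_t[i]. \]
The other entries of $v_t,u_t\in\R^n$ are zero. So these vectors gain entries when
tokens are born, but a defined entry never changes. The \emph{load} of token $i$ is
$\sum_t w_t\alpha_t[i]$.

Some calls from earlier rounds are \emph{active}. Let $U\in\R^{n\times T}$ have
entry $u_t[i]$ if $i$ is live and $t$ is active, and zero otherwise. The algorithm
stores $d\in\R^n$ and $f\in\R^T$, both initially zero. They determine the
\emph{state}
\[ s=(d,g)\in\R^{n+T},\qquad g=f-U^\top d, \]
which is supported on live tokens and active calls. We will see that $d_i$ tracks
the imbalance of token $i$ since its birth, and that $g_t$ tracks $r_t-1$.

\subsection{The Response Matrix}

In each round we have a matrix $\Ut$ that approximates $U$ and vanishes wherever $U$
does. Define
\[ W=(I+\Ut\Ut^\top)^{-1},\qquad \Gamma=\Ut^\top W,\qquad
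F=\begin{pmatrix}W\\ \Gamma\end{pmatrix},\qquad
R=\begin{pmatrix}I-U\Gamma\\ -\Gamma\end{pmatrix},\qquad
J=\begin{pmatrix}I&\Ut\\ -\Ut^\top&I\end{pmatrix}, \]
and $\norm{x}_W^2=x^\top Wx$. If we add imbalance $u$ and subtract $\Gamma u$ from
the multipliers, the state moves by $Ru$.

Direct multiplication gives $Fx=J^{-1}(x,0)$ and $F^\top F=W$. Since $J-I$ is
skew-symmetric, $\norm{J^{-1}}\le1$. We also use the ridge regression identity
\begin{equation}\label{eq:ridge}
x^\top(I+BB^\top)^{-1}x=\min_\beta\ \norm{x-B\beta}^2+\norm{\beta}^2.
\end{equation}

\begin{lemma}\label{lem:response}
If $\norm{U-\Ut}\le1$, then for all $x$ and $\beta$,
\[ \norm{Rx}\le2\norm{x}_W\le2\norm{x}\qquad\text{and}\qquad
\norm{x}_W^2\le4\bigl(\norm{x-U\beta}^2+\norm{\beta}^2\bigr). \]
\end{lemma}
\begin{proof}
We have $x-U\Gamma x=Wx+(\Ut-U)\Gamma x$, so
$\norm{Rx}\le\norm{Fx}+\norm{\Gamma x}\le2\norm{x}_W$. By \eqref{eq:ridge},
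$\norm{x}_W\le\norm{(x-\Ut\beta,\beta)}\le\norm{(x-U\beta,\beta)}+\norm{\beta}$.
\end{proof}

\subsection{Algorithm \fastCover}

A \emph{run} consists of $T/k$ rounds of the following form. The routine $\mul(B,x)$
estimates $Bx$ and vanishes on the zero rows of $B$. This routine and the other
choices left open here are fixed in Sections~\ref{sec:exact}--\ref{sec:batch}.

\begin{enumerate}
\item Compute an approximation $\widehat y$ of $y=\Gamma^\top f-d=-R^\top s$.
\item For each of the next $k$ calls $t$:
\begin{enumerate}[noitemsep]
\item Choose a set of \emph{blocked} tokens. Let $p_i=\widehat y_i-\nu$ if $i$ is
live and unblocked and $\widehat y_i\ge2\nu$. Otherwise let $p_i=0$.
\item Let $q_j$ be the sum of $h_i^3p_i$ over the tokens of row $j$. If $q=0$,
replace it by $\one$. Let $x^{(t)}$ be the oracle's answer to $q$, and put
\[ a_t=\frac{\norm{q}_1}{m\,q^\top Ax^{(t)}}\,Ax^{(t)}. \]
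\item For a live token $i$ of row $j$, let $\alpha_t[i]=a_t[j]$ if $p_i>0$ and
$\alpha_t[i]=0$ otherwise. Choose $w_t\in(0,\omega]$ and set $r_t=1$.
\end{enumerate}
\item Let $u$ be the sum of this round's vectors $u_t$. Compute an approximation
$\beta$ of $\Gamma u$, supported on the active calls. Put
$\Delta=u-\mul(U,\beta)$ and update
\[ r\gets r-\beta,\qquad d\gets d+\Delta,\qquad
f\gets f-\beta+\mul(U^\top,\Delta). \]
\item Clean up:
\begin{enumerate}[noitemsep]
\item \emph{Retire} each live token $i$ of load at least $3\omega\kappa$, and
\emph{mark} one call of this round that maximizes $w_t\alpha_t[i]$.
\item \emph{Split} each remaining live token with $|d_i|\ge\kappa h_i$ into two
children, of the same row and of level $\min\{h_i+1,H\}$.
\item Declare a call active iff it is unmarked, $|r_t-1|<1/4$ and
$\norm{u_t}_1\le D$.
\item \emph{Erase} (set to zero) the coordinates of $s$ at tokens that are no longer
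live and at calls that are no longer active. Keep the other coordinates.
\end{enumerate}
\end{enumerate}

Step 4(d) is carried out on $d$ and $f$ as follows. For each removed token $i$,
subtract $d_i$ times its old row of $U$ from $f$, and set $d_i=0$. Then set $f_t=0$
for inactive calls and $f_t=u_t^\top d$ for newly active calls. Note that a call
failing test 4(c) fails it in all later rounds.

At the end, let $X=\sum_t r_tw_t$. The run is \emph{accepted} if all $r_t\ge1/2$ and
\begin{equation}\label{eq:accept}
\sum_t r_tw_ta_t\ \ge\ \frac{X}{(1+\eps)m}\,\one.
\end{equation}
In that case we return $\widehat x=\sum_t r_tw_tx^{(t)}/X$. Otherwise we start a new
run. We also restart if a run needs more than $n$ tokens or exceeds the time bound
proved below for its mode.

\begin{lemma}\label{lem:sound}
An accepted run has $\lambda(\widehat x)\ge\eta\lambda^*/(1+\eps)$.
\end{lemma}
\begin{proof}
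Every answer satisfies $q^\top Ax^{(t)}\ge\eta\lambda^*\norm{q}_1$, so
$Ax^{(t)}\ge m\eta\lambda^*a_t$. Now use \eqref{eq:accept}.
\end{proof}

At the start of a round, every live token has load below $3\omega\kappa$, and
$\sum_t w_t/m\le\omega\kappa$. Therefore
\begin{equation}\label{eq:sums}
\sum_t|u_t[i]|\le D\ \text{ for live $i$},\qquad
\sum_i|u_t[i]|\le D\ \text{ for active $t$},\qquad\text{and so }\norm{U}\le D.
\end{equation}

\subsection{Good Runs Are Accepted}

Let $\sigma=(u-U\beta,-\beta)$. Step 3 moves the state from $s$ to
$s+\sigma+\xi'+\xi''$, where
\[ \xi'=\bigl(U\beta-\mul(U,\beta),\,0\bigr),\qquad
\xi''=\bigl(0,\,\mul(U^\top,\Delta)-U^\top\Delta\bigr). \]
List these errors over the whole run as $\xi_1,\xi_2,\dots$, and let $\zeta_l$ be
the vector $s+\sigma$ of the round containing $\xi_l$. A run is \emph{good}, up to a
given moment, if none of the following conditions has failed by then.
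\begin{enumerate}[label=(G\arabic*)]
\item $\norm{U-\Ut}\le1$.
\item $\norm{\widehat y-y}\le\nu$ and $\norm{\beta-\Gamma u}\le\mu/(10DT)$.
\item The calls of each round satisfy:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\norm{u_t}_W^2\le\mu$, and $\norm{u_t}_W^2\ge0.9\mu$ unless $w_t=\omega$;
\item at most $\nu^2m/\kappa$ tokens are blocked at any call;
\item $|u_t^\top Wu_{t'}|\le\mu/(2k)$ for $t\ne t'$;
\item $\norm{Ru}_\infty\le1/5$;
\item for each live $i$, the numbers $w_t\alpha_t[i]$, with one largest omitted, sum
to at most 1.
\end{enumerate}
\item After each use of $\mul$, the errors so far satisfy
\[ \Bigl\lVert\sum_l\xi_l\Bigr\rVert_\infty\le\frac18,\qquad
\sum_l\norm{\xi_l}^2\le\frac{T}{2000},\qquad
\sum_l\ip{\zeta_l}{\xi_l}\le\frac{T}{2000}. \]
\end{enumerate}

\begin{lemma}\label{lem:call}
Suppose a round starts with $\norm{s}^2\le T/400$, and that (G1) and
$\norm{\widehat y-y}\le\nu$ hold. Then each of its calls has
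$\norm{v_t}_1\le\Lambda$. If (G3b) also holds, then $\ip{s}{Ru_t}\le\mu/2$.
\end{lemma}
\begin{proof}
All sums are over live tokens. Lemma~\ref{lem:response} gives
$\norm{y}\le\sqrt T/10$. Each nonzero $p_i$ lies in $[\nu,y_i]$, and
$y_i-p_i\le3\nu$ for unblocked $i$. The normalization of $a_t$ gives
\begin{equation}\label{eq:balance}
\sum_i h_i^3p_i\alpha_t[i]=\frac1m\sum_i h_i^3p_i,
\end{equation}
and this also holds when $p=0$. Only tokens with $p_i\ge\nu$ get positive credit, so
\[ \norm{v_t}_1\le\frac1{\nu m}\sum_i h_i^3p_i+3H^3
\le\frac{H^3\sqrt{nT}}{10\nu m}+3H^3\le\Lambda. \]
Since $y_i\alpha_t[i]\ge p_i\alpha_t[i]$, equation \eqref{eq:balance} and
Cauchy--Schwarz on the blocked tokens give
\[ \ip{s}{Rv_t}=-y^\top v_t\le\frac1m\sum_i h_i^3(y_i-p_i)
\le\frac{H^3}{m}\Bigl(3\nu n+\sqrt{\nu^2m/\kappa}\,\frac{\sqrt T}{10}\Bigr)
\le10H^3\nu=\frac{\mu}{2\omega}. \qedhere \]
\end{proof}

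\begin{lemma}\label{lem:energy}
While a run is good, each round satisfies
\begin{equation}\label{eq:step}
\norm{\sigma}_\infty\le1/4,\qquad \norm{\sigma}^2\le7k\mu,\qquad
\norm{s+\sigma}^2\le\norm{s}^2+8k\mu.
\end{equation}
These bounds do not use (G4) for the current round. If $E$ is the sum of the squares
of all coordinates erased so far, then $\norm{s}^2+E\le T/400$ after each round.
\end{lemma}
\begin{proof}
Use induction on the rounds. By (G3a) and (G3c), $\norm{u}_W^2\le3k\mu/2$, so
$\norm{Ru}^2\le6k\mu$. Lemma~\ref{lem:call} then gives
$\norm{s+Ru}^2\le\norm{s}^2+7k\mu\le T$. By (G2) and \eqref{eq:sums},
$\norm{\sigma-Ru}\le\mu/(5T)$. Replacing $Ru$ by $\sigma$ thus increases each of the
two squared norms by at most $\mu$. Together with (G3d), this proves
\eqref{eq:step}.

Step 4 preserves $\norm{s}^2+E$, and $\xi'$ is orthogonal to $\xi''$. Summing over
the rounds,
\[ \norm{s}^2+E\le8\mu T+\sum_l\bigl(2\ip{\zeta_l}{\xi_l}+\norm{\xi_l}^2\bigr)
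\le8\mu T+\frac{3T}{2000}\le\frac{T}{400}. \qedhere \]
\end{proof}

Splitting token $i$ adds at least $\kappa^2h_i^2$ to $E$. Hence in a good run
\begin{equation}\label{eq:splits}
\sum_{i\text{ split}}h_i^2\le m,
\end{equation}
and $n=3m$ tokens suffice. A multiplier moves only while it is within $1/4$ of 1,
and then by at most $1/4$. So $r_t\in[1/2,3/2]$ throughout.

\begin{lemma}\label{lem:weight}
In a good run, at least $T/4$ calls have $w_t=\omega$.
\end{lemma}
\begin{proof}
We first count the calls that are inactive at the end. At most $n$ calls are marked.
By (G3e), unmarked calls contribute at most $3\omega\kappa+1$ to the load of any
token, even a retired one. Thus every token satisfies
\begin{equation}\label{eq:unmarked}
\sum_{t\text{ unmarked}}|u_t[i]|\le5\omega\kappa h_i^3\le D,
\end{equation}
and at most $n$ unmarked calls have $\norm{u_t}_1>D$. While call $t$ is active,
$g_t-(r_t-1)$ equals the corresponding coordinate of $\sum_l\xi_l$. So a call that
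reaches $|r_t-1|\ge1/4$ adds at least $1/64$ to $E$, and there are at most $T/4$
such calls. Altogether at most $T/4+2n$ calls end inactive.

Let $G$ be the set of calls that end active and have $w_t<\omega$. Each was active
in every round after its own. Using the final vectors $u_t$, define for $t\in G$
\[ \ell_t=u_t^\top\Bigl(I+\sum_{t'\in G,\,t'<t}u_{t'}u_{t'}^\top\Bigr)^{-1}u_t
=\min_\chi\ \Bigl\lVert u_t-\sum_{t'\in G,\,t'<t}\chi_{t'}u_{t'}\Bigr\rVert^2
+\norm{\chi}^2. \]
Restricting the vectors to the tokens live in the round of $t$ cannot increase this
minimum. After the restriction, the vectors from earlier rounds are columns of that
round's $U$. Let $\chi'$ be the part of $\chi$ indexed by calls in the round of $t$.
Lemma~\ref{lem:response}, (G3a) and (G3c) give
\[ \ell_t\ge\min_{\chi'}\ \frac14\Bigl\lVert u_t-\sum\chi'_{t'}u_{t'}\Bigr\rVert_W^2
+\norm{\chi'}^2
\ge\min_{\chi'}\ \frac{0.9\mu-\mu\norm{\chi'}}{4}+\norm{\chi'}^2\ge\frac\mu5. \]
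By the matrix determinant lemma, Hadamard's inequality and \eqref{eq:unmarked},
\[ |G|\ln(1+\mu/5)\le\ln\det\Bigl(I+\sum_{t\in G}u_tu_t^\top\Bigr)
\le\sum_i2\ln(6\omega\kappa h_i^3)\le6m\ln(6\omega\kappa)+12m. \]
Here $i$ ranges over all tokens created, and the last step uses
$\sum_i\ln h_i\le\sum_i(h_i-1)\le2\sum_{i\text{ split}}h_i\le2m$.
Since $\kappa\ge c_0\ln(2/\eps)$, a large enough $c_0$ ensures $|G|+2n\le T/2$.
The remaining calls, at least $T/4$ of them, have $w_t=\omega$.
\end{proof}

\begin{lemma}\label{lem:accept}
Every good run satisfies the acceptance test.
\end{lemma}
\begin{proof}
We have seen that $r_t\in[1/2,3/2]$. With Lemma~\ref{lem:weight}, this gives
$\omega\kappa/8\le X/m\le3\omega\kappa/2$.

Fix a row $j$. Its tokens form a full binary tree with at most $n$ nodes. Hence some
leaf $i^*$ has depth at most $\log_2n$, and the levels on the path to it are
$1,2,3,\dots$. Since $\alpha_t[i^*]\le a_t[j]$, it suffices to bound
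$\sum_t r_tw_t\alpha_t[i^*]$ from below. If $i^*$ was retired, this sum is at least
$3\omega\kappa/2\ge X/m$.

Otherwise $i^*$ is live at the end. Let $\phi_i=\sum_t r_tw_t(\alpha_t[i]-1/m)$. It
starts at zero for the root, and a child starts with its parent's last value. Each
round changes $h_i^3\phi_i$ by $\sigma_i$. By (G4), the change in $h_i^3\phi_i$
since birth is therefore within $1/8$ of $d_i$. Every round starts with
$|d_i|<\kappa h_i$, so over the life of $i$ the value $\phi_i$ changes by at most
$(\kappa h_i+1/8+1/4)/h_i^3\le2\kappa/h_i^2$. Summing along the path,
\[ \sum_t r_tw_t\alpha_t[i^*]\ge\frac Xm-2\kappa\sum_{h\ge1}h^{-2}
\ge\frac Xm-4\kappa\ge\Bigl(1-\frac\eps2\Bigr)\frac Xm\ge\frac{X}{(1+\eps)m}.
\qedhere \]
\end{proof}

\subsection{Weights, Bookkeeping and the Exact Mode}\label{sec:exact}

In every mode we compute an estimate $\widehat\ell$ of $\norm{v_t}_W^2$ with
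additive error at most $\tau=\mu/(100\omega^2)$. We take the largest
$w_t\le\omega$ such that $w_t^2(\widehat\ell+\tau)\le\mu$. This ensures (G3a). When
$k=1$ we block no tokens. Then (G3b), (G3c) and (G3e) are trivial, and (G3d) follows
from $\norm{Ru}\le2\sqrt\mu$.

A \emph{change} is the birth or removal of a token, or the activation or
deactivation of a call. A run has $O(T)$ changes, each affecting one row or one
column of $U$. We store the credits, the loads and the norms $\norm{u_t}_1$
explicitly. Forming queries and updating these data and the vectors $r,d,f$ costs
$O(m)$ per call, $O(T)$ per token and $O(T)$ per round. The acceptance test costs
$O(mT)$. So the bookkeeping takes $O(mT)$ time, plus $O(T)$ per round.

In the exact mode we take $\Ut=U$ and compute all products exactly, so the run is
good. We maintain $J^{-1}$ by the Woodbury formula, with one rank-two update per
change. The run takes time $O(T^3)=\Ot(m^3)$.

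\subsection{The Sampled Mode}\label{sec:sample}

We now implement a round in time $\Ot(m/\eps^2)$. The batched mode will reuse the
routines of this subsection. We need the following inequality, including its scalar
case.

\begin{theorem}[{\cite[Corollary 1.3]{Tropp}}]\label{thm:freedman}
Let $Y_1,Y_2,\dots$ be $d_1\times d_2$ matrix martingale differences with
$\norm{Y_l}\le L$. Suppose that $\sum_l\mathbb E_{l-1}Y_lY_l^\top$ and
$\sum_l\mathbb E_{l-1}Y_l^\top Y_l$ always have norm at most $V$. Then the
probability that some partial sum has norm at least $a$ is at most
$(d_1+d_2)\exp\bigl(-a^2/(2V+2La/3)\bigr)$.
\end{theorem}

\subsubsection{Sparsifying the Matrix}

A pair $(i,t)$ \emph{enters} at the start of the first round in which $i$ is live
and $t$ is active. Let $\gamma=1/(c_1D\ln T)$. When $(i,t)$ enters, we round
$u_t[i]$ once and for all. If $|u_t[i]|\ge\gamma$, the value is kept. Otherwise the
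rounded value is $\gamma\sgn(u_t[i])$ with probability $|u_t[i]|/\gamma$, and zero
with the remaining probability. The matrix $\Ut$ consists of the rounded values at
the currently live tokens and active calls.

\begin{lemma}\label{lem:sparse}
With probability at least $0.9$, throughout the run, (G1) holds and the rounded
values in any row or column have absolute sum at most $D+1$. In that case only
$\Ot(m/\eps^2)$ rounded values are nonzero.
\end{lemma}
\begin{proof}
By \eqref{eq:sums}, the unrounded entries that have entered any row or column have
absolute sum at most $D$. The rounding error at $(i,t)$ has conditional mean zero,
magnitude at most $\gamma$ and variance at most $\gamma|u_t[i]|$. Place each error
in its position in an $n\times T$ matrix and apply Theorem~\ref{thm:freedman} with
$L=\gamma$, $V=\gamma D$ and $a=1$. Up to zero rows and columns, $\Ut-U$ is a
submatrix of a partial sum, so (G1) follows. The scalar case, with the same
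parameters, bounds each absolute row and column sum. All these events together fail
with probability $T^{O(1)-\Omega(c_1)}$. Finally, each nonzero rounded value has
magnitude at least $\gamma$, so there are at most $n(D+1)/\gamma$ of them.
\end{proof}

We keep a list of the nonzero rounded values. When $(i,t)$ enters, we also append
$|u_t[i]|$ to prefix-sum arrays for row $i$ and column $t$. This costs $O(mT)$ in
total. Nothing is deleted; entries that have left $U$ are treated as zero when
encountered. By binary search, we can select each entry of a given row or column of
$U$ with probability equal to its magnitude divided by $D$, and nothing with the
remaining probability, in $O(\log T)$ time.

\subsubsection{Solving Linear Systems}

\begin{lemma}\label{lem:solve}
Assume the current $\Ut$ has the properties in Lemma~\ref{lem:sparse}. Given a
vector of norm at most $m^3$, we can multiply it by $F$ or $F^\top$ in time
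$\Ot(m/\eps^2)$. The Euclidean error is at most $m^{-10}$, except with probability
$m^{-10}$.
\end{lemma}
\begin{proof}
It suffices to solve $Jx^*=z$; the case of $J^\top$ is identical. The absolute row
and column sums of $J$ are at most $D'=D+2$. Given $x$, select in each row $a$ an
entry $a'$ with probability $|J[a,a']|/D'$, and set
$Y_a=D'\sgn(J[a,a'])x_{a'}$, or $Y_a=0$ if nothing is selected. Then
$\mathbb EY=Jx$ and $\mathbb E\norm{Y}^2\le D'^2\norm{x}^2$.

Start at $x=0$ and repeat $x\gets x-\theta(Y-z)$, with $\theta=1/(16D'^2)$ and a
fresh $Y$ each time. Let $\psi_l=\mathbb E\norm{x-x^*}^2$ after $l$ steps. Since
$J-I$ is skew-symmetric and $\norm J\le D'$,
\[ \psi_{l+1}\le(1-2\theta+\theta^2D'^2)\psi_l+2\theta^2D'^2(\psi_l+\norm{x^*}^2)
\le(1-\theta)\psi_l+\frac\theta8\norm{x^*}^2. \]
After $\lceil3/\theta\rceil$ steps, which take $\Ot(TD^2)$ time, we have
$\psi_l\le\norm{x^*}^2/4$. Compute the residual $z-Jx$ exactly and repeat the
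procedure on it. After $O(\log m)$ repetitions the expected squared error is at most
$m^{-30}$. Apply Markov's inequality.
\end{proof}

We call one use of this lemma a \emph{solve}. While the run is good, the vectors
$f$, $u$ and $v_t$ have norm at most $m^3$, by \eqref{eq:sums} and
Lemmas~\ref{lem:call} and \ref{lem:energy}. Two solves per round therefore give
(G2). In the sampled mode, a third gives $\norm{v_t}_W^2=\norm{Fv_t}^2$ to within
$\tau$.

\subsubsection{Estimating Products}

We define $\mul(B,x)$ for $B\in\{U,U^\top\}$. If $x=0$, return 0. Otherwise let
$n'\le T$ be the length of $x$. Choose a column $a$ with probability
\[ \pi_a=\frac12\Bigl(\frac{x_a^2}{\norm x^2}+\frac1{n'}\Bigr)
\ge\frac{|x_a|}{\norm x\sqrt T}, \]
and then a row $a'$ with probability $|B[a',a]|/D$. The sample is
$D\sgn(B[a',a])(x_a/\pi_a)e_{a'}$, or zero if no row is chosen. Return the mean of
$K=\lceil c_1TD^2\ln T\rceil$ independent samples. This takes $\Ot(m/\eps^2)$ time.

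\begin{lemma}\label{lem:noise}
The probability that (G4) is the first condition to fail is at most $0.1$.
\end{lemma}
\begin{proof}
A sample has mean $Bx$ and norm at most $D\sqrt T\norm x$. Its second-moment matrix
is diagonal, with entries $\sum_a D|B[a',a]|x_a^2/\pi_a\le2D^2\norm x^2$.

Stop the run when any condition first fails. The inputs to $\mul$ in a round satisfy
$\norm\beta^2+\norm\Delta^2\le2\norm\sigma^2+2\norm{\xi'}^2$. By
Lemma~\ref{lem:energy} and (G4), the squared norms of all inputs used up to the stop
sum to at most $14\mu T+T/1000\le T$. Also, $\zeta_l$ is determined before $\xi_l$
is drawn, and $\norm{\zeta_l}^2\le T$.

Let $V=2/(c_1\ln T)$. The spectral norms of the conditional covariances of the
$\xi_l$ sum to at most $2D^2T/K\le V$. Hence $\sum_l\norm{\xi_l}^2$ has mean at most
$VT$, and the martingale $\sum_l\ip{\zeta_l}{\xi_l}$ has variance at most $VT$. The
inequalities of Markov and Kolmogorov bound the failure probabilities of the last two
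parts of (G4) by $O(V)$.

For the first part, reveal one sample at a time. Each coordinate of $\sum_l\xi_l$ is
then a martingale with increments at most $2DT/K\le V$ and total conditional variance
at most $V$. Theorem~\ref{thm:freedman} with $a=1/8$ and a union bound give failure
probability $T^{O(1)-\Omega(c_1)}$. Take $c_1$ large.
\end{proof}

\subsection{The Batched Mode}\label{sec:batch}

Now $\eps\ge m^{-1/70}$ and $k=\lceil m^{1/34}\rceil$. A cost of $\Ot(m/\eps^2)$ per
round is then $O(m)$ per call. It remains to choose the blocked tokens and estimate
$\norm{v_t}_W^2$ so that (G3) holds, without a solve for each call. Put
\[ \delta=\frac{\mu}{1000k\Lambda^4}. \]
Then $\delta^{-2}=\Ot(k^2\eps^{-8})\le m^{0.18}$. In particular
$H^3/m\le\delta^2$.

\subsubsection{Locating the Large Entries of $F$}

\begin{lemma}\label{lem:sketch}
Let $F_0$ be the current value of $F$. Using $\Ot(\delta^{-2})$ solves and
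$\Ot(m\delta^{-2})$ further time, we can compute a sparse matrix $M$ such that,
except with probability $m^{-5}$, every entry of $M-F_0$ has magnitude at most
$3\delta$ and every row and column of $M$ has at most $\delta^{-2}$ nonzeros.
\end{lemma}
\begin{proof}
Label the $n+T$ coordinates by distinct strings of $L=O(\log m)$ bits, all starting
with 1. In one \emph{trial}, give each coordinate an independent random sign and an
independent random bucket out of $\lceil160L/\delta^2\rceil$. For each bucket and
each bit position, take the signed indicator vector of the coordinates in that bucket
whose bit is 1, and multiply it by $F_0^\top$.

Fix an entry $(z,i)$ and consider the $L$ products for the bucket of $z$. The $i$th
entry of such a product is the signed value of $F_0[z,i]$ if the bit of $z$ is 1, and
zero otherwise, plus a contribution from the other coordinates. As $\norm{F_0}\le1$,
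this contribution has mean zero and variance at most $\delta^2/(160L)$. By
Chebyshev's inequality, with probability at least $0.9$ all $L$ contributions are
smaller than $\delta/4$ in magnitude. Including the errors of the solves, they are
smaller than $\delta/2$. In that event the first product, with the sign undone,
estimates $F_0[z,i]$ to within $\delta/2$. If moreover $|F_0[z,i]|\ge\delta$,
comparing the $L$ magnitudes with $\delta/2$ spells out the label of $z$.

Run $O(\log m)$ trials. By a Chernoff bound, with the required probability this event
occurs in a majority of trials for every $(z,i)$. For each $i$, decode one candidate
label per bucket and trial, and estimate each candidate entry by its median over the
trials. Let $M$ keep the estimates of magnitude at least $2\delta$. A kept entry of
$F_0$ has magnitude at least $\delta$, and an omitted one at most $3\delta$. The
sparsity bound follows from $\norm{F_0}\le1$.
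\end{proof}

We compute $M$ at the start of the first round. We recompute it at the start of any
round when at least $\sqrt m$ changes have occurred since it was last computed. Each
time we save $\Ut$, so that solves with $F_0$ remain available. There are
$O(T/\sqrt m)$ such computations, each of cost
$\Ot(m\delta^{-2}\eps^{-2})=O(m^{1.21})$, so the total is $O(mT)$.

Between these computations, $M$ remains accurate on most columns. Let $J_0$ be the
saved value of $J$. Then $J-J_0$ has rank at most $2\sqrt m$. So does
$J^{-1}-J_0^{-1}$, whose norm is at most 2. Therefore
\begin{equation}\label{eq:frob}
\sum_i\norm{(F-F_0)e_i}^2\le8\sqrt m.
\end{equation}
To find the inaccurate columns we use the following fact \cite{Achlioptas}. If $\Pi$
has $L$ rows of independent random entries $\pm1/\sqrt L$, then for each fixed $x$ we
have $\frac23\norm x\le\norm{\Pi x}\le\frac43\norm x$, except with probability
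$2e^{-\Omega(L)}$.

At the start of every round, draw a fresh $\Pi$ with $L=O(\log m)$ and compute
$\Pi(F-F_0)$ by $2L$ solves. Call token $i$ \emph{stale} if column $i$ of the result
has norm above $\delta/2$. Except with probability $m^{-5}$, we have
$\norm{(F-F_0)e_i}\ge\delta/4$ for all stale tokens and
$\norm{(F-F_0)e_i}\le\delta$ for all others. By \eqref{eq:frob}, at most
$128m^{0.68}$ tokens are then stale, and
\begin{equation}\label{eq:fresh}
|F[z,i]-M[z,i]|\le4\delta\qquad\text{for all $z$ and all non-stale $i$.}
\end{equation}

\subsubsection{Keeping the Answers Apart}

For a token $i$, let $C(i)$ be the support of column $i$ of $M$. Let $\mathcal N(i)$
consist of $i$, the members of $C(i)$, and all tokens $z$ such that
$|U[z,t]|\ge\delta^2$ for some call $t\in C(i)$. By \eqref{eq:sums} and
Lemma~\ref{lem:sketch}, each $\mathcal N(i)$ has at most $3D\delta^{-4}$ members, and
each coordinate lies in at most $3D\delta^{-4}$ of these sets. Either collection can
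be listed in $O(D\delta^{-4})$ time. For this purpose we record the entries of
magnitude at least $\delta^2$ in row and column lists when they enter.

\begin{lemma}\label{lem:far}
If $i$ is not stale and $z\notin\mathcal N(i)$, then $|R[z,i]|\le5D\delta$.
\end{lemma}
\begin{proof}
If $z$ is a call, then $R[z,i]=-F[z,i]$ and \eqref{eq:fresh} applies. If $z$ is a
token, then $R[z,i]=-\sum_t U[z,t]\Gamma[t,i]$. The terms with $t\notin C(i)$
contribute at most $4D\delta$. There are at most $\delta^{-2}$ other terms, and they
have $|U[z,t]|<\delta^2$. Since $\norm{\Gamma e_i}\le1$, they contribute at most
$\delta$.
\end{proof}

The blocking rule is as follows. A round begins with exactly the stale tokens
blocked. After call $t$, let
\[ S_t=\{i:|v_t[i]|>\delta^2\},\qquad Z_t=\bigcup_{i\in S_t}\mathcal N(i). \]
For the rest of the round, block every token $i$ for which $\mathcal N(i)$ meets
$Z_t$. Let $v_t'$ be $v_t$ with its entries outside $S_t$ set to zero, and let $M_W$
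be the top $n\times n$ block of $M$. We choose $w_t$ using the estimate
$\widehat\ell=v_t'^\top M_Wv_t'$.

\begin{lemma}\label{lem:batch}
Suppose the run is good through step 1 of a round, and that the computation of $M$
and the staleness test succeeded. Then (G3) holds in this round, and step 2 takes
$O(m)$ time per call.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:call}, $\norm{v_t}_1\le\Lambda$. Hence
$|S_t|\le\Lambda\delta^{-2}$ and $\norm{v_t-v_t'}\le\delta\sqrt\Lambda$. Apart from
stale tokens, the round blocks at most
\[ k\cdot\Lambda\delta^{-2}\cdot(3D\delta^{-4})^2=\Ot(k^{11}\eps^{-43})\le m^{0.94} \]
tokens. Listing them and computing the estimates $\widehat\ell$ takes $O(m^{0.94})$
time. Since $\nu^2m/\kappa\ge m^{0.97}$, condition (G3b) holds.

A blocked token gets no credit, so it has $|v_t[i]|\le H^3/m\le\delta^2$ and lies
outside $S_t$. Consequently $S_t$ contains no stale token, and the sets $Z_t$ of the
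round are pairwise disjoint.

For any calls $t,t'$ of the round, \eqref{eq:fresh} and $\norm W\le1$ give
\[ |v_t^\top Wv_{t'}-v_t'^\top M_Wv_{t'}'|
\le4\delta\Lambda^2+2\delta\Lambda^{3/2}\le6\delta\Lambda^2\le\tau/k. \]
For $t=t'$, this is the accuracy needed for (G3a). For $t\ne t'$, the vector
$M_Wv_{t'}'$ is supported on $Z_{t'}$ and $v_t'$ on $Z_t$, so their inner product is
zero. Thus $|u_t^\top Wu_{t'}|\le\omega^2\tau/k$, which gives (G3c).

For $z\notin Z_t$, Lemmas~\ref{lem:far} and \ref{lem:response} give
$|(Rv_t)_z|\le5D\delta\Lambda+2\delta\sqrt\Lambda\le7\delta\Lambda^2$. Each $z$ lies
in at most one $Z_t$, and $\norm{Ru_t}\le2\sqrt\mu$ for that call. Therefore
$\norm{Ru}_\infty\le2\sqrt\mu+7k\omega\delta\Lambda^2\le1/5$, which is (G3d).

Finally, a token lies in at most one $S_t$. Each other call gives it credit at most
$\delta^2+1/m\le2\delta^2$. As $2k\omega\delta^2\le1$, condition (G3e) holds.
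\end{proof}

\subsection{Summary}

\begin{proof}[Proof of Theorem~\ref{thm:fcov}]
By Lemma~\ref{lem:sound}, the output is always correct. A run makes at most
$T=O(m\log(2/\eps))$ calls. In the exact mode every run is good.

In the other modes, consider the first failure of any randomized guarantee.
Lemmas~\ref{lem:sparse} and \ref{lem:noise} account for probability at most $0.2$.
There are at most $m^2$ solves, sketches and staleness tests. Each uses fresh
randomness and so fails with conditional probability at most $m^{-5}$, whatever the
oracle has answered. Hence with probability at least $1/2$ nothing fails, and the run
is good.

Such a run takes time $\Ot(m^3)$ in the exact mode. In the other two modes it takes
time
\[ O(mT)+\frac Tk\cdot\Ot(m/\eps^2). \]
This is $\Ot(m^2/\eps^2)$ in the sampled mode. In the batched mode it is $O(mT)$,
since $\eps^{-2}\le m^{1/35}$ and $k\ge m^{1/34}$. If $m<m_0$ and
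$\eps\ge m^{-1/70}$, the time is $O(1)$. By Lemma~\ref{lem:accept}, the expected
number of runs is at most 2. Bounds (i)--(iii) follow.
\end{proof}

Linearity of $x\mapsto Ax$ was used only to average the answers in
Lemma~\ref{lem:sound}, where concavity suffices. So Theorem~\ref{thm:fcov} also holds
for max-min resource sharing with $m$ nonnegative concave functions, the setting of
\cite{GKPV,Jansen}.

\section{Covering LPs}\label{sec:lp}

Since \fastCover{} needs no guess of $\lambda^*$, no binary search on the objective
is required.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P=\{x\ge0:c^\top x=1\}$. By scaling, $\lambda^*=1/\opt$. The vertices of $P$ are
the points $e_\ell/c_\ell$. Hence one call to each of the three oracles, plus $O(m)$
time, implements an $\eta$-weak point-finding oracle whose answers have support size
1.

The algorithm \fastLP{} runs \fastCover{} with this oracle, computes
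$\lambda(\widehat x)$ from the stored columns in $O(mT)$ time, and returns
$\widehat x/\lambda(\widehat x)$. This vector is feasible and has at most $T$ nonzero
entries. Its cost is $1/\lambda(\widehat x)\le(1+\eps)\opt/\eta$. The bounds on calls
and time are those of Theorem~\ref{thm:fcov}.
\end{proof}

\section{Future Work}\label{sec:future}

We have not optimized the exponent $1/70$ or the constants, and the batched mode is
not practical as it stands. The main open question is whether $\Ot(m)$ calls and
$\Ot(m^2)$ time suffice for all $\eps\ge m^{-1/2}$. For $m^{-1/2}\le\eps<m^{-1/70}$
we have proved only the time bound $\Ot(m^2/\eps^2)$.

It would also be useful to have a deterministic version and an analysis of the bit
complexity. Finally, our blocking rule relies on the freedom to ignore part of a
column's coverage. A packing LP offers no such freedom, so extending the result to
packing needs a further idea.

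\begin{thebibliography}{99}\small
\bibitem{Achlioptas} D.~Achlioptas. Database-friendly random projections:
Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.} 66, 2003.
\bibitem{AHK} S.~Arora, E.~Hazan, S.~Kale. A fast random sampling algorithm for
sparsifying matrices. \emph{RANDOM}, 2006.
\bibitem{BCS} N.~Bansal, A.~Caprara, M.~Sviridenko. A new approximation method for
set covering problems, with applications to multidimensional bin packing.
\emph{SIAM J. Comput.} 39, 2009.
\bibitem{Blackwell} D.~Blackwell. An analog of the minimax theorem for vector
payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{BLSS} J.~van den Brand, Y.~T.~Lee, A.~Sidford, Z.~Song. Solving tall dense
linear programs in nearly linear time. \emph{STOC}, 2020.
\bibitem{CJST} Y.~Carmon, Y.~Jin, A.~Sidford, K.~Tian. Coordinate methods for matrix
games. \emph{FOCS}, 2020.
\bibitem{CV} R.~Carr, S.~Vempala. Randomized metarounding.
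\emph{Random Struct. Algorithms} 20, 2002.
\bibitem{CCG} N.~Cesa-Bianchi, A.~Conconi, C.~Gentile. A second-order perceptron
algorithm. \emph{SIAM J. Comput.} 34, 2005.
\bibitem{CCF} M.~Charikar, K.~Chen, M.~Farach-Colton. Finding frequent items in data
streams. \emph{Theor. Comput. Sci.} 312, 2004.
\bibitem{Clarkson} K.~L.~Clarkson. Las Vegas algorithms for linear and integer
programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{CHW} K.~L.~Clarkson, E.~Hazan, D.~P.~Woodruff. Sublinear optimization for
machine learning. \emph{J. ACM} 59, 2012.
\bibitem{CM} G.~Cormode, S.~Muthukrishnan. What's hot and what's not: tracking most
frequent items dynamically. \emph{ACM Trans. Database Syst.} 30, 2005.
\bibitem{DVZ} D.~Dadush, L.~A.~V\'egh, G.~Zambelli. On finding exact solutions of
linear programs in the oracle model. arXiv:2606.11820, 2026.
\bibitem{DK} J.~Diakonikolas, G.~Kornowski. Nearly-tight oracle complexity of packing
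and covering linear programs. arXiv:2611.30805, 2026.
\bibitem{GKPV} M.~D.~Grigoriadis, L.~G.~Khachiyan, L.~Porkolab, J.~Villavicencio.
Approximate max-min resource sharing for structured concave optimization.
\emph{SIAM J. Optim.} 11, 2001.
\bibitem{Jansen} K.~Jansen. An approximation algorithm for the general max-min
resource sharing problem. \emph{Math. Program.} 106, 2006.
\bibitem{JLSW} H.~Jiang, Y.~T.~Lee, Z.~Song, S.~C.~Wong. An improved cutting plane
method for convex optimization, convex-concave games and its applications.
\emph{STOC}, 2020.
\bibitem{KK} N.~Karmarkar, R.~M.~Karp. An efficient approximation scheme for the
one-dimensional bin-packing problem. \emph{FOCS}, 1982.
\bibitem{KleinYoung} P.~Klein, N.~E.~Young. On the number of iterations for
Dantzig--Wolfe optimization and packing-covering approximation algorithms.
\emph{SIAM J. Comput.} 44, 2015.
\bibitem{Kolmogorov} V.~Kolmogorov. Multiplicative weights for mixed block
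constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.
\bibitem{KY} C.~Koufogiannakis, N.~E.~Young. A nearly linear-time PTAS for explicit
fractional packing and covering linear programs. \emph{Algorithmica} 70, 2014.
\bibitem{LM} S.~Lovett, R.~Meka. Constructive discrepancy minimization by walking on
the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{Recent} \emph{Optimal oracle complexity across all dimensions with quadratic
work per iteration.} Preprint, arXiv:2612.37288, 2026.
\bibitem{Pagh} R.~Pagh. Compressed matrix multiplication.
\emph{ACM Trans. Comput. Theory} 5, 2013.
\bibitem{PST} S.~A.~Plotkin, D.~B.~Shmoys, \'E.~Tardos. Fast approximation algorithms
for fractional packing and covering problems. \emph{Math. Oper. Res.} 20, 1995.
\bibitem{Sharma} E.~Sharma. An approximation algorithm for covering linear programs
and its application to bin-packing. arXiv:2011.11268, 2020.
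\bibitem{Tropp} J.~A.~Tropp. Freedman's inequality for matrix martingales.
\emph{Electron. Commun. Probab.} 16, 2011.
\bibitem{Vaidya} P.~M.~Vaidya. A new algorithm for minimizing convex functions over
convex sets. \emph{Math. Program.} 73, 1996.
\bibitem{Young} N.~E.~Young. Sequential and parallel algorithms for mixed packing and
covering. \emph{FOCS}, 2001.
\end{thebibliography}

\end{document}
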